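\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cO}{\mathcal O}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cY}{\mathcal Y}
\newcommand{\RR}{\mathbb R}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\reg}{reg}

\title[Sequential decision problems in smoothed polynomial time]{Exact Optimization of Sequential Decision Problems in Smoothed Polynomial Time}
\author{Claude}
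\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the search for a best memoryless stochastic policy in a discounted Markov decision process with state aggregation. This problem is NP-hard, and the algebraic methods that solve it visit exponentially many boundary components of the feasible set. We prove that random perturbations of the rewards remove this obstacle. Fix the number of actions, the discount factor, and bounds on the number of states per observation, the concentrability coefficient and the densities of the rewards. Then, with high probability, all local maxima lie on polynomially many boundary components of logarithmic dimension, and an exact global maximizer is found in polynomial time by an algorithm that never errs. None of the three bounds can be dropped unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Finally, we disprove the conjecture of Dressler, Garrote-L\'opez, Mont\'ufar, M\"uller and Rose that the first moment relaxation is exact with high probability, and we compute the probability in question.
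\end{abstract}

\maketitle

\section{Introduction}

An agent who takes decisions over time rarely sees the full state of its environment. Partially observable Markov decision processes (POMDPs) are the standard model of this situation, and the simplest decision rules for them are memoryless policies, which draw an action from a distribution determined by the current observation. With full observations, finding the best such rule is a linear program~\cite{Der}. With partial observations it is NP-hard~\cite{VLB}, the optimum may require randomization, and there are suboptimal local maxima. Azizzadenesheli, Lazaric and Anandkumar~\cite{ALA} posed the problem of finding conditions under which an optimal or nearly optimal memoryless policy can nevertheless be computed.

One line of work approaches this question through geometry. M\"uller and Mont\'ufar~\cite{MM} described the feasible state-action frequencies by polynomial constraints, and Anderson and Mont\'ufar~\cite{AM} recently did the same for value functions. For deterministic observations, Dressler, Garrote-L\'opez, Mont\'ufar, M\"uller and Rose~\cite{DGMMR} showed that the constraints are quadratic. They find the optimum by solving critical equations on the boundary components singled out by a theorem of Mont\'ufar and Rauh~\cite{MR}. The number of these components is exponential in the number of observations. They also conjectured that typical instances are much easier, in that the first moment relaxation, a semidefinite program of polynomial size, gives the optimal value with high probability.

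Typical instances of hard problems are the subject of smoothed analysis~\cite{ST}, in which an adversary chooses the input up to random noise. This has led to polynomial bounds for binary linear problems with pseudopolynomial algorithms~\cite{BV} and for finding one local maximum of a cut problem~\cite{ABPW}, and to lower bounds for policy iteration~\cite{CY}. For POMDPs with sufficiently informative observations, nearly optimal history-dependent policies can be found in quasipolynomial time~\cite{GMR,DJS}. None of these results gives an exact global optimum over memoryless policies.

\smallskip
In this paper we show that the critical point approach can be made to run in smoothed polynomial time (Theorem~\ref{thm:main}). The transition kernel is arbitrary subject to the concentrability condition familiar from approximate dynamic programming~\cite{Mun}. Each observation aggregates a bounded number of states, and only the rewards are random. We compute polynomially many boundary components of logarithmic dimension that contain every local maximum, and we use the quadratic description of~\cite{DGMMR} to solve the problem exactly on each of them. It also follows that the number of local maxima is polynomial. Without noise, the same class of problems is NP-hard and has exponentially many local maxima. We show that the bounds in our hypotheses are necessary (Proposition~\ref{prop:hard}). We also show that the first moment relaxation does not explain this tractability: for generic transitions it coincides with the linear program of the fully observable process (Theorem~\ref{thm:sdp}).

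Our proof borrows from approximation schemes for dense problems~\cite{AKK,FK,KS} the idea of guessing a few aggregate quantities and then fixing the variables whose best value is evident. We also use Maurey's sampling argument~\cite{Pis}, and we treat the observations much like the players of a Lipschitz game~\cite{AS}. To pass from approximate to exact solutions we repeat the guess at logarithmically many scales. The main work is to show that the number of possibilities stays polynomial, although the guesses depend on the random rewards and frequent observations carry continuous degrees of freedom.

\smallskip
Section~\ref{sec:pomdp} sets up the model and states the main theorem. Section~\ref{sec:geometry} contains the deterministic part of the proof, and Section~\ref{sec:complexity} the probabilistic and algebraic parts. In Section~\ref{sec:methods} we give the algorithm, the hardness results and the analysis of the relaxation.

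\medskip
\textbf{Notation:} We write $\Delta_{\mathcal X}$ for the probability simplex on a finite set $\mathcal X$ and $n_{\mathcal X}$ for the cardinality of $\mathcal X$. For a function $w$ on $\mathcal X$ and $U\subseteq\mathcal X$, the sum of $w$ over $U$ is $w(U)$. A \emph{Euclidean seminorm} is the square root of a positive semidefinite quadratic form. Powers of two may have negative exponents.

\section{Partially observable Markov decision processes with random rewards}\label{sec:pomdp}

A POMDP with deterministic observations consists of finite sets $\cS,\cA,\cO$ of states, actions and observations, transition probabilities $\alpha(s'|s,a)$, a surjection $s\mapsto o(s)$ from $\cS$ to $\cO$, rewards $r\in\RR^{\cS\times\cA}$, an initial distribution $\mu$ and a discount factor $\gamma\in(0,1)$. The fiber over $o$ is $S_o$, and $d_o=|S_o|$. We put $m=n_\cO$ and $H=1/(1-\gamma)$. We assume $n_\cA\ge2$ and, except in Theorem~\ref{thm:sdp}, $m\ge2$.

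A policy $\pi\in\Delta_\cA^\cO$ selects action $a$ in state $s$ with probability $\pi(a|o(s))$. We write $\pi_o=\pi(\cdot|o)$. Its state-action frequency, state frequency and reward are
\[
\eta^\pi_{sa}=(1-\gamma)\sum_{i\ge0}\gamma^i\,\mathbb P^\pi(s_i=s,a_i=a),\qquad \rho^\pi_s=\sum_a\eta^\pi_{sa},\qquad R(\pi)=\langle r,\eta^\pi\rangle .
\]
Our task is to maximize $R$ over $\Delta_\cA^\cO$.

For any $\eta\in\RR^{\cS\times\cA}$ write $\rho_s=\sum_a\eta_{sa}$ and $(\alpha\eta)_{s}=\sum_{s',a}\alpha(s|s',a)\eta_{s'a}$. Choose $s_o\in S_o$ and $a_o\in\cA$ for each $o$, and define
\begin{align*}
\ell_s(\eta)&=\rho_s-\gamma(\alpha\eta)_s-(1-\gamma)\mu_s &&(s\in\cS),\\
p^o_{sa}(\eta)&=\eta_{sa}\rho_{s_o}-\eta_{s_oa}\rho_s &&(o\in\cO,\ s\in S_o\setminus\{s_o\},\ a\ne a_o).
\end{align*}

\begin{proposition}[{\cite[Section 3]{DGMMR}}]\label{prop:pop}
Suppose that $\rho^\pi_s>0$ for all $s$ and $\pi$. Then $\pi\mapsto\eta^\pi$ is a rational bijection, with inverse $\pi(a|o(s))=\eta_{sa}/\rho_s$, from $\Delta_\cA^\cO$ onto the feasible set of
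\begin{equation}\label{eq:pop}\tag{POP}
\operatorname{maximize}\ \langle r,\eta\rangle\quad\text{subject to}\quad \ell_s(\eta)=0,\quad p^o_{sa}(\eta)=0,\quad\eta\ge0 .
\end{equation}
\end{proposition}

We call $\pi$ a \emph{KKT policy} if no feasible direction at $\pi$ has a positive derivative of $R$. Every local maximizer is a KKT policy. A \emph{face with free set} $U\subseteq\cO$ consists of all policies that take one prescribed action at each observation outside $U$. It corresponds to a boundary component of~\eqref{eq:pop} of dimension $(n_\cA-1)|U|$.

\begin{assumption}[Dynamics]\label{ass:dyn}
We have $d_o\le d$ for all $o$. There are a strictly positive $\nu\in\Delta_\cS$ and $C\ge1$ such that, for all $s,s',a$ and $\pi$,
\[
\alpha(s'|s,a)\le C\nu_{s'}\qquad\text{and}\qquad \nu_s/C\le\rho^\pi_s\le C\nu_s .
\]
\end{assumption}

The main case is the concentrability condition $\alpha(s'|s,a)\le C_0\mu_{s'}$ with $\mu>0$. Since $\rho^\pi=(1-\gamma)\mu+\gamma\alpha\eta^\pi$, it implies the displayed inequalities with $\nu=\mu$ and $C=\max(C_0,H)$. The distribution $\mu$ may be arbitrarily far from uniform.

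\begin{assumption}[Rewards]\label{ass:rew}
The rewards $r_{sa}$ are independent random variables with values in $[-1,1]$ and densities bounded by $\phi\ge1$.
\end{assumption}

This is the bounded density model used in~\cite{BV}. It includes arbitrary bounded rewards perturbed by independent uniform noise. We count arithmetic operations and comparisons of real numbers, and the algorithm is given $\nu$, $C$ and $\phi$. An optimal policy is in general algebraic over the input, and it is returned exactly by a real univariate representation~\cite{BPR}. Bit complexity is discussed in Remark~\ref{rem:bits}.

\begin{theorem}[Smoothed polynomial time]\label{thm:main}
There are a number $K=K(n_\cA,d,\gamma,C,\phi)$ and a deterministic algorithm with the following properties. For every POMDP satisfying Assumption~\ref{ass:dyn} and every $r\in[-1,1]^{\cS\times\cA}$, the algorithm returns a globally optimal policy and a list of faces whose union contains all KKT policies. Under Assumption~\ref{ass:rew}, for every $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$:
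\begin{enumerate}
\item[(a)] the list has at most $(m/\varepsilon)^K$ faces, each with at most $K\log(m/\varepsilon)$ free observations;
\item[(b)] the algorithm performs at most $(m/\varepsilon)^K$ operations;
\item[(c)] there are at most $(m/\varepsilon)^K$ KKT policies.
\end{enumerate}
For fixed $n_\cA$ and $d$, the exponent $K$ is bounded by a polynomial in $C$, $\phi$ and $H$.
\end{theorem}

The proof ends in Section~\ref{sec:alg}. Until then Assumption~\ref{ass:dyn} is in force and $|r_{sa}|\le1$. A \emph{constant}, including one implied by $O(\cdot)$, depends only on $n_\cA,d,\gamma,C,\phi$ and is polynomially bounded in $C,\phi,H$ for fixed $n_\cA,d$.

\begin{example}\label{ex:main}
Let $\cS=\cO\times\{\pm1\}$, with the first coordinate observed. Let $\cA=\{\pm1\}$, $\gamma=1/2$, and let $\mu$ be uniform. Given a doubly stochastic matrix $P$, a matrix $J\in[-1,1]^{\cO\times\cO}$ and $h\in[-1,1]$, put
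\[
\alpha\big((o',b')\,|\,(o,b),a\big)=P_{oo'}\frac{1+ab'J_{oo'}}2,\qquad r_{(o,b),a}=\frac{a(b+h)}2 .
\]
Assumption~\ref{ass:dyn} holds with $d=2$ and $C=2m\max P_{oo'}$. The observation is uniformly distributed at all times, and given $o,a,o'$ the new hidden bit has mean $aJ_{oo'}$. With $z_o=\pi(1|o)-\pi(-1|o)$ we therefore get
\begin{equation}\label{eq:ex}
R(\pi)=\frac1{4m}\sum_{o,o'}P_{oo'}J_{oo'}z_oz_{o'}+\frac h{2m}\sum_oz_o .
\end{equation}
Take $P_{oo'}=1/m$, so that $C=2$. If $h=0$ and $J$ is the adjacency matrix of a perfect matching, there are $2^{m/2}$ strict local maxima. Thus (c) fails without noise. If $h=1/2$ and all $J_{oo'}=1$, then $z=(-1,\dots,-1)$ is a strict local maximum of value $0$, while the optimum is $1/2$. A reward perturbation of size $\xi$ changes each partial derivative by $O(\xi/m)$, so this local maximum survives noise of small constant size. Hence local search does not suffice under our assumptions.
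\end{example}

\section{The geometry of approximate KKT policies}\label{sec:geometry}

In this section we measure how strongly the observations influence each other. We then show that an approximate KKT policy with few near-ties between actions can be reconstructed from a bounded number of bits per scale. No randomness is used.

\subsection{Configurations and scores}
Give the observations the weights
\[
w_o=\tfrac12\big(\nu(S_o)+1/m\big),\qquad\text{so that}\qquad w(\cO)=1,\quad \nu(S_o)\le2w_o,\quad w_o\ge\tfrac1{2m}.
\]
A \emph{configuration} is a pair $\theta=(\pi,f)$ of a policy and a vector $f\in[-1,1]^\cS$. Its part at $o$ is $\theta_o=(\pi_o,(f_s)_{s\in S_o})$. We set
\[
|\theta_o-\theta'_o|=\max\Big(\|\pi_o-\pi'_o\|_1,\ \max_{s\in S_o}|f_s-f'_s|\Big)\le2,\qquad \dist(\theta,\theta')=\sum_ow_o|\theta_o-\theta'_o| .
\]
We identify a policy $\pi$ with the configuration in which $f_s=\sum_a\pi(a|o(s))r_{sa}$. For two policies, $\dist(\pi,\pi')=\sum_ow_o\|\pi_o-\pi'_o\|_1$.

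The value function $V$ of a configuration is defined by
\[
V_s=f_s+\sum_a\pi(a|o(s))u_{sa},\qquad u_{sa}=\gamma\sum_{s'}\alpha(s'|s,a)V_{s'} .
\]
It satisfies $|V_s|\le H$ and $|u_{sa}|\le H-1$. With $L=6(n_\cA+1)C^2H^2$, put
\[
y(\theta)=L^{-1}\big(\eta^\pi,(\nu_sV_s)_s\big)\in\cY:=\RR^{\cS\times\cA}\times\RR^\cS .
\]
The map $\theta\mapsto y(\theta)$ does not involve $r$, which is the reason for introducing configurations.

For an arbitrary $y=L^{-1}(\eta,\zeta)\in\cY$ consider the affine functions
\[
x_s(y)=\frac{(1-\gamma)\mu_s+\gamma(\alpha\eta)_s}{\nu_s},\qquad u_{sa}(y)=\gamma\sum_{s'}\frac{\alpha(s'|s,a)}{\nu_{s'}}\zeta_{s'} .
\]
Let $\bar x_s$ and $\bar u_{sa}$ be their truncations to $[1/C,C]$ and $[-H,H]$. At $y(\theta)$ these equal $\rho_s^\pi/\nu_s$ and $u_{sa}$. The \emph{score} of action $a$ at $o$ is
\[
q_{oa}(y)=\kappa\sum_{s\in S_o}\frac{\nu_s}{\nu(S_o)}\,\bar x_s(y)\big(r_{sa}+\bar u_{sa}(y)\big),\qquad \kappa^{-1}=2(1+H+C)CLd(n_\cA+1).
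\]
For fixed $y$ it depends on $r$ only through the block $r_o=(r_{sa})_{s\in S_o,a\in\cA}$. The \emph{regret} is $\reg_{oa}=\max_bq_{ob}-q_{oa}$, and $\gap_o$ is the difference between the two largest scores at $o$. The \emph{greedy} action is one of largest score, with ties broken by a fixed order. We write $\gap_o(\theta)$ for $\gap_o(y(\theta))$, and similarly for regrets and greedy actions.

By the policy gradient formula~\cite{SMSM}, the gradient of $R$ along the policy polytope has entries $\sum_{s\in S_o}\rho_s^\pi(r_{sa}+u_{sa})$. Thus $\pi$ is a KKT policy if and only if $\reg_{oa}(\pi)=0$ whenever $\pi(a|o)>0$.

\begin{lemma}[Sensitivity]\label{lem:sens}
The following hold, with $b^U$ and $\|\cdot\|_o$ independent of $r$.
\begin{enumerate}
\item[(a)] $\|y(\theta)-y(\theta')\|_1\le\dist(\theta,\theta')$.
\item[(b)] For $U\subseteq\cO$ there is $b^U\ge0$ with $\|b^U\|_1\le2w(U)$ such that $|y(\theta)-y(\theta')|\le b^U$ entrywise whenever $\theta$ and $\theta'$ agree outside $U$.
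\item[(c)] For each $o$ there is a Euclidean seminorm $\|\cdot\|_o\le\|\cdot\|_1$ on $\cY$ for which $q_{oa}-q_{oa'}$, $\reg_{oa}$ and $\gap_o$ are $1$-Lipschitz.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\delta_s=|\theta_{o(s)}-\theta'_{o(s)}|$ and $D=\dist(\theta,\theta')$, so that $\sum_s\nu_s\delta_s\le2D$. We have $\eta-\eta'=\rho(\pi-\pi')+(\rho-\rho')\pi'$ entrywise, and $\rho-\rho'=\gamma\alpha(\eta-\eta')$. Hence $\|\eta-\eta'\|_1\le2CD+\gamma\|\eta-\eta'\|_1$, that is, $\|\eta-\eta'\|_1\le2CHD$. Substituting back gives
\[
|\eta_{sa}-\eta'_{sa}|\le\nu_s(C\delta_s+2C^2HD).
\]
Similarly $|V_s-V'_s|\le H\delta_s+\|u-u'\|_\infty$. Averaging this with $\alpha$ gives $\|u-u'\|_\infty\le2CHD+\gamma\|u-u'\|_\infty$, and so
\[
|V_s-V'_s|\le H\delta_s+2CH^2D .
\]
Thus each of the $n_\cA+1$ coordinates of $y(\theta)-y(\theta')$ belonging to $s$ has absolute value at most $2C^2H^2\nu_s(\delta_s+D)/L$. Summing proves (a). For (b), insert $D\le2w(U)$, $\delta_s\le2$ if $o(s)\in U$, and $\delta_s=0$ otherwise.

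For (c), the linear parts of $x_s$ and $u_{sa}$ have coefficients bounded by $CL$. Let $\|y\|_o$ be the root mean square of the $d_o(n_\cA+1)$ linear parts with $s\in S_o$, divided by $CL$. Then $\|y\|_o\le\|y\|_1$. Truncation is $1$-Lipschitz, so the choice of $\kappa$ gives $|q_{oa}(y)-q_{oa}(y')|\le\frac12\|y-y'\|_o$. This implies (c).
\end{proof}

We will repeatedly use the following consequence. If $\gap_o(y)>\|y-y'\|_o+\tau$ with $\tau\ge0$, then every action other than the greedy one for $y$ has regret greater than $\tau$ at $y'$.

The \emph{approximate KKT policies} form the increasing family of sets
\[
Z_t=\Big\{\pi\in\Delta_\cA^\cO:\ \sum_ow_o\sum_{a:\ \reg_{oa}(\pi)>t}\pi(a|o)\le t\Big\},\qquad t>0 .
\]
A policy $\sigma$ within distance $t$ of a KKT policy $\pi$ belongs to $Z_t$, because $\reg_{oa}(\sigma)>t$ forces $\pi(a|o)=0$.

\subsection{Reconstruction}
We need two standard covering estimates. The first, due to Maurey~\cite{Pis}, uses the same explicit set for all seminorms. The size of the second does not depend on the dimension. Let $\cN_k$ be the set of averages of $k$ vectors, each zero or a signed coordinate vector of $\cY$. It lies in the unit $\ell_1$-ball and has at most $(2\dim\cY+1)^k$ elements.

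\begin{lemma}[Nets]\label{lem:nets}
Let $\|\cdot\|\le\|\cdot\|_1$ be a Euclidean seminorm on $\cY$ and $k\ge1$ an integer.
\begin{enumerate}
\item[(a)] If $\|y\|_1\le1$, then $\|y-z\|^2\le1/k$ for some $z\in\cN_k$.
\item[(b)] If $b\ge0$ and $\|b\|_1\le1$, there is a set of at most $(3k)^k$ points which, for every $y$ with $|y|\le b$, contains a point $z$ with $\|y-z\|^2\le2/k$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), $y$ is the mean of a random element of $\cN_1$. The average of $k$ independent copies has mean square error at most $1/k$.

In (b), write $y=\operatorname{diag}(\sqrt b)\,v$ with $\|v\|_2\le1$. The quadratic form $v\mapsto\|\operatorname{diag}(\sqrt b)\,v\|^2$ has trace at most $1$, so all but $k$ of its eigenvalues are at most $1/k$. The unit ball in the span of the top $k$ eigenvectors has a $(1/k)$-net of size at most $(3k)^k$. The resulting squared error is at most $1/k^2+1/k$.
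\end{proof}

\begin{proposition}[Reconstruction]\label{prop:rec}
Let $A\ge1$ be an integer, $t\ge1/m$, $T\subseteq\cO$, and let parts $\bar\theta_o$ be prescribed for $o\in T$. There is a set $\cC$ of at most $m^{O(A^7)}$ configurations, depending on $r$ only through $(r_o)_{o\notin T}$, that comes within distance $13At$ of every $\pi\in Z_t$ whose configuration $\theta$ satisfies
\begin{equation}\label{eq:adm}
\sum_{o\in T}w_o|\theta_o-\bar\theta_o|\le t,\qquad w\big(\{o\notin T:\gap_o(\pi)\le\tau\}\big)\le A\tau\quad\text{for all }\tau\ge t .
\end{equation}
\end{proposition}

\begin{proof}
For $\tau=2^jt$, with $j\ge0$ decreasing, we construct sets $\cC_\tau$ that come within $13A\tau$ of all such policies. For $\tau\ge1$ one fixed configuration suffices.

Suppose that $\cC_{2\tau}$ has been constructed. For $\sigma\in\cC_{2\tau}$ put
\[
U=\{o\notin T:\gap_o(\sigma)\le27A\tau\},
\]
and discard $\sigma$ if $w(U)>53A^2\tau$. Otherwise let $\sigma^+$ equal $\bar\theta$ on $T$. Outside $T$ let it take the greedy actions for $\sigma$, with $f$ given by the rewards of these actions.

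If $U$ is empty, put $\sigma^+$ into $\cC_\tau$. If not, apply Lemmas~\ref{lem:sens}(b) and~\ref{lem:nets}(b) with the squared seminorm $\sum_{o\in U}w_o\|\cdot\|_o^2/w(U)$ and $k=8(53A^2)^3$. We obtain at most $(3k)^k$ points $\hat y$ such that every $\theta'$ agreeing with $\sigma^+$ outside $U$ satisfies, for one of them,
\begin{equation}\label{eq:netU}
\sum_{o\in U}w_o\|y(\theta')-\hat y\|_o^2\le8w(U)^3/k\le\tau^3 .
\end{equation}
For each $\hat y$, replace the parts of $\sigma^+$ on $U$ by the greedy actions for $\hat y$ and their rewards, and put the result into $\cC_\tau$. No reward block indexed by $T$ has been used. There are at most $\log_2(2m)$ steps, which gives the size bound.

Now let $\pi$ be as in the statement and $\dist(\pi,\sigma)\le26A\tau$. On $U$ we have $\gap_o(\pi)\le53A\tau$, so $\sigma$ is not discarded. At $o\notin T\cup U$, every action other than that of $\sigma^+$ has regret greater than $t$ at $\pi$. Let $\theta'$ agree with $\pi$ on $U$ and with $\sigma^+$ elsewhere. Then $\dist(\pi,\theta')\le t+2t\le3\tau$. This finishes the proof if $U$ is empty.

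Otherwise choose $\hat y$ as in~\eqref{eq:netU}. On $U$ we have $\|y(\pi)-\hat y\|_o\le4\tau$ outside a set of weight at most $\tau$, and $\gap_o(\pi)>4\tau$ outside a set of weight at most $4A\tau$. Where both inequalities hold, the greedy action for $\hat y$ is the only action with regret at most $t$ at $\pi$. Thus $T$ contributes at most $t$ to the distance from $\pi$ to the new configuration, the two exceptional sets at most $2(\tau+4A\tau)$, and the remaining observations at most $2t$. The total is at most $13A\tau$.
\end{proof}

\section{Combinatorial and algebraic complexity of the smoothed problem}\label{sec:complexity}

We now prove that random rewards leave few near-ties, uniformly over all approximate KKT policies, and that these policies have a small covering number. Afterwards we bound the algebraic work on a single face.

\subsection{The number of approximate KKT policies}
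Fix an integer $\lambda\ge1$, which will be of order $\log(m/\varepsilon)$, and a power of two $M\ge1$. An observation is \emph{heavy} at scale $t$ if $\lambda w_o\ge t$, and \emph{light} otherwise. Define
\begin{gather*}
c_t(o)=\min(1,\lambda w_o/t),\qquad W_t(y)=\{o:\gap_o(y)\le\max(t,\lambda w_o)\},\\
Y_t=\{y\in\cY:\|y-y(\pi)\|_1\le Mt\text{ for some }\pi\in Z_{Mt}\}.
\end{gather*}
Thus $c_t$ counts heavy observations by number and light ones by weight. The definitions are balanced so that
\begin{equation}\label{eq:balance}
c_t(o)\max(t,\lambda w_o)=\lambda w_o .
\end{equation}
For a fixed $y$, this makes the expectation of $c_t(W_t(y))$ of order at most $\lambda$. We need the same bound on all of the random set $Y_t$.

\begin{theorem}[Few near-ties and small covers]\label{thm:cover}
Under Assumption~\ref{ass:rew} there is a constant $B$, a power of two that does not depend on $M$, with the following property. Let $\lambda\ge K_0\log m$, where $K_0$ is a suitable polynomial in $B$ and $M$. Then with probability at least $1-e^{-\lambda}$, for every power of two $t\ge1/(Mm)$:
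\begin{enumerate}
\item[(i)] $c_t(W_t(y))\le B\lambda$ for all $y\in Y_t$;
\item[(ii)] $Z_{Mt}$ is covered by at most $2^{B\lambda}$ balls of radius $52B^3Mt$ in the space of configurations.
\end{enumerate}
\end{theorem}

A heavy observation at which the policy mixes $j$ actions has $j-1$ continuous policy parameters, which must be recorded to high precision. It also imposes $j-1$ near-equalities between scores. The next lemma shows that the improbability of the latter pays for the former.

Fix $t$ and put $G_o=\lceil\lambda w_o/(Mt)\rceil$. A \emph{label} at $o$ is a triple $(p,f,I)$, where $p\in\Delta_\cA$ and $f\in[-1,1]^{S_o}$ have entries in $G_o^{-1}\mathbb Z$. The set $I\subseteq\cA$ and the \emph{tolerance} $\omega$ of the label are as follows.
\begin{itemize}
\item If $p$ is a point mass, $I$ is any set of two actions and $\omega=\max(t,\lambda w_o)$.
\item Otherwise $I$ is the support of $p$ and $\omega=2Mt$.
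\end{itemize}
The \emph{volume} of the label is $G_o^{-d_o}\omega^{|I|-1}$. For $\hat y\in\cY$ and $k\ge1$, the label \emph{fits} $(\hat y,k)$ if
\begin{equation}\label{eq:fit}
\Big|\sum_ap_ar_{sa}-f_s\Big|\le\frac1{G_o}\quad(s\in S_o),\qquad|q_{oa}(\hat y)-q_{oa'}(\hat y)|\le k\omega\quad(a,a'\in I).
\end{equation}

\begin{lemma}[Labels]\label{lem:labels}
There is a constant $\Lambda\ge1$, independent of $M$, such that a fixed label fits a fixed pair $(\hat y,k)$ with probability at most $\Lambda k^{n_\cA}$ times its volume. Moreover, the total volume $\Sigma_o$ of all labels at $o$ satisfies
\[
c_t(o)\Sigma_o\le2n_\cA3^d\big(e^{4n_\cA\lambda w_o}-1\big).
\]
\end{lemma}

\begin{proof}
The coefficient of $r_{sa}$ in $q_{oa}(\hat y)$ is a number $b_s$ independent of $a$. Choose $s^*\in S_o$ with $b_{s^*}\ge\kappa/(Cd)$ and $a^*$ with $p_{a^*}\ge1/n_\cA$.

Suppose first that $p$ is not a point mass. Consider the forms $\sum_ap_ar_{sa}$ for $s\in S_o$ and $q_{oa}-q_{oa^*}$ for $a\in I\setminus\{a^*\}$. View them as functions of the variables $r_{sa^*}$ for $s\neq s^*$ and $r_{s^*a}$ for $a\in I$, with all other rewards fixed. The Jacobian is block triangular. Its first block is $p_{a^*}$ times the identity. Its second block has the rows $(p_a)_{a\in I}$ and $b_{s^*}(e_a-e_{a^*})$. The absolute value of the determinant is therefore $p_{a^*}^{d_o-1}b_{s^*}^{|I|-1}$.

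If $p$ is a point mass, use instead the single score difference given by $I$, the variables $r_{sa^*}$ for all $s\in S_o$, and one variable $r_{s^*a}$ with $a\in I\setminus\{a^*\}$. The determinant is then $\pm b_{s^*}$. In both cases the joint density of the forms is bounded by a constant, and the first claim follows.

There are at most $(3G_o)^{d_o}$ choices of $f$. By~\eqref{eq:balance}, point masses contribute at most $3^dn_\cA^2\lambda w_o$ to $c_t(o)\Sigma_o$. Other labels exist only if $G_o\ge2$, and then $2MtG_o\le4\lambda w_o$. At most $G_o^{|I|-1}$ vectors $p$ have support $I$. These labels therefore contribute at most
\[
3^d\sum_{|I|\ge2}(4\lambda w_o)^{|I|-1}\le3^dn_\cA\big(e^{4n_\cA\lambda w_o}-1\big).
\]
The right side also bounds the contribution of the point masses.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Put $\Lambda'=128\,n_\cA^2\,3^{n_\cA+d}\Lambda$, and let $B$ be the least power of two with $B\ge2\Lambda'+4$. In particular $B\ge2n_\cA+4$. Both assertions are trivial for $t\ge1$, since then $c_t(\cO)\le\lambda$ and all distances are at most $2$.

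\emph{Step 1: Codes.} Fix $t<1$ and put $t'=B^2Mt\ge1/m$ and $M'=53B^3M$. A \emph{code} at scale $t$ consists of
\begin{itemize}
\item a set $T\subseteq\cO$ and a label $(p,f,I)$ at each $o\in T$, which prescribes $\bar\theta_o=(p,f)$;
\item a member $\sigma$ of the set $\cC$ given by Proposition~\ref{prop:rec} for $T$, $\bar\theta$, $A=4B$ and scale $t'$;
\item a point $\hat y\in y(\sigma)+M't\,\cN_{(M')^2}$.
\end{itemize}
The code is \emph{valid} if there are positive integers $k_o$ with $\sum_{o\in T}k_o\le3|T|$ such that the label at each $o\in T$ fits $(\hat y,k_o)$. Define
\[
X_t=\sum_{\text{valid codes}}\ \prod_{o\in T}2c_t(o).
\]

\emph{Step 2: The expectation of $X_t$.} Fix $T$ and the labels, and condition on the rewards outside $T$. This determines the possible pairs $(\sigma,\hat y)$. Their number is at most $N=m^{K_1}$, with $K_1$ polynomial in $B$ and $M$. The blocks $r_o$ for $o\in T$ remain independent.

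There are at most $8^{|T|}$ sequences $(k_o)$, and $\prod k_o\le3^{|T|}$ by the inequality of arithmetic and geometric means. By Lemma~\ref{lem:labels}, each code is valid with conditional probability at most $(8\cdot3^{n_\cA}\Lambda)^{|T|}$ times the product of the volumes of its labels. Summing over $T$ and the labels gives
\[
\mathbb EX_t\le N\prod_o\big(1+16\cdot3^{n_\cA}\Lambda\,c_t(o)\Sigma_o\big)\le N\prod_oe^{\Lambda'\lambda w_o}=Ne^{\Lambda'\lambda}.
\]
Here we used $1+a(e^z-1)\le e^{az}$ for $a\ge1$ and $z\ge0$. There are at most $\log_2(Mm)$ scales $t<1$. Choose $K_0$ so that $N\log_2(Mm)\le e^\lambda$. Since $2^B\ge e^{\Lambda'+2}$, Markov's inequality shows that with probability at least $1-e^{-\lambda}$,
\begin{equation}\label{eq:X}
X_t\le2^{B\lambda}\qquad\text{at all these scales.}
\end{equation}

\emph{Step 3: Near-ties produce valid codes.} Assume~\eqref{eq:X}, and assume inductively that (i) holds at all scales larger than $t$. Let $y\in Y_t$, with witness $\pi\in Z_{Mt}$, and put $W=W_t(y)$. Since $Y_t\subseteq Y_{2t}$, $W\subseteq W_{2t}(y)$ and $c_t\le2c_{2t}$, we have $c_t(W)\le2B\lambda$. We claim that every $T\subseteq W$ containing all heavy elements of $W$ occurs in a valid code with $\dist(\pi,\sigma)\le52B^3Mt$.

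For $o\in T$, move the mass that $\pi_o$ puts on actions of regret greater than $Mt$ to the greedy action for $\pi$. Round the result to a grid vector $p$, without enlarging the support and changing each entry by at most $1/G_o$. Round the numbers $\sum_ap_ar_{sa}$ to obtain $f$. If $p$ is a point mass, let $I$ consist of two best actions at $y$. This defines the labels. Since $w_o/G_o\le(Mt/\lambda)c_t(o)$, the configuration $\theta$ of $\pi$ satisfies
\[
\sum_{o\in T}w_o|\theta_o-\bar\theta_o|\le2Mt+(n_\cA+1)\sum_{o\in T}\frac{w_o}{G_o}\le2Mt+2(n_\cA+1)BMt\le t' .
\]

To check the second condition in~\eqref{eq:adm}, let $\tau\ge t'$, and let $o\notin T$ have $\gap_o(\pi)\le\tau$. Then $\gap_o(y)\le2\tau$. If $o$ is light at scale $t$, then $\lambda w_o<t\le\tau$. If it is heavy, then $o\notin W$, so $\lambda w_o<\gap_o(y)\le2\tau$. Let $\tau'$ be the power of two in $[2\tau,4\tau)$. In both cases $o\in W_{\tau'}(y)$ and $c_{\tau'}(o)=\lambda w_o/\tau'$. By (i) at scale $\tau'$, these observations have total weight at most $B\tau'\le4B\tau$.

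Since $\pi\in Z_{t'}$, Proposition~\ref{prop:rec} gives $\sigma\in\cC$ with $\dist(\pi,\sigma)\le52B^3Mt$. Hence $\|y-y(\sigma)\|_1\le M't$. If $T$ is empty, every choice of $\hat y$ gives a valid code. Otherwise apply Lemma~\ref{lem:nets}(a) to the squared seminorm $|T|^{-1}\sum_{o\in T}\|\cdot\|_o^2$. It gives an allowed $\hat y$ for which the errors $\epsilon_o=\|y-\hat y\|_o$ have mean at most $t$ over $T$.

At $y$, the scores of the actions in $I$ differ by at most $\omega$. For point masses this holds because $o\in W$. For the other labels it holds because these scores differ by at most $Mt$ at $y(\pi)$. As $\omega\ge t$, the label at $o$ fits $(\hat y,k_o)$ for $k_o=1+\lceil\epsilon_o/t\rceil$, and $\sum k_o\le3|T|$. This proves the claim.

\emph{Step 4: Conclusion.} Summing over the sets $T$ of Step 3 gives
\[
X_t\ge\prod_{o\in W\text{ heavy}}2\prod_{o\in W\text{ light}}\big(1+2c_t(o)\big)\ge2^{c_t(W)} .
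\]
With~\eqref{eq:X} this proves (i) at scale $t$. For (ii), take $y=y(\pi)$ and let $T$ be exactly the set of heavy elements of $W$. Each code obtained in this way contributes at least $1$ to $X_t$. Thus at most $2^{B\lambda}$ centers $\sigma$ occur.
\end{proof}

\subsection{Algebraic complexity of one face}
In policy coordinates, the degree of $R$ on a face grows with the number of free observations. The equations in~\eqref{eq:pop} have degree two, which is what makes logarithmically many free observations affordable.

\begin{proposition}\label{prop:face}
On a face with free set $U$, a maximizer of $R$ can be computed exactly with $m^{O(1)}2^{O(|U|)}$ operations. For almost every $r$, every such face contains at most $2^{O(1+|U|)}$ KKT policies.
\end{proposition}

\begin{proof}
A state $s$ with $o(s)\notin U$ has only one nonzero frequency, namely $\rho_s$. The equations $\ell_s=0$ for these states form a linear system for the corresponding $\rho_s$, with matrix $I-\gamma P$ for a substochastic $P$. Its solution is affine in the remaining $D\le dn_\cA|U|$ variables $\eta_{sa}$, and it is nonnegative whenever they are. The quadrics with $o\notin U$ vanish identically.

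Eliminate these states, write each remaining variable as a square, and sum the squares of the remaining equations. By Proposition~\ref{prop:pop}, we now have to maximize a quadratic polynomial on a compact subset of $\RR^D$ defined by one equation of degree at most $8$. Global optimization with a bounded number of polynomials of bounded degree takes $2^{O(D)}$ operations, and returns the value and an optimizer through univariate polynomials of degree $2^{O(D)}$ \cite[Section 14.2]{BPR}.

For the second claim, Proposition~\ref{prop:pop} shows that $\pi\mapsto\eta^\pi$ embeds each relatively open face of $\Delta_\cA^\cO$ as a manifold. By Sard's theorem, almost every linear function has only nondegenerate critical points on all these manifolds. The critical sets are then discrete and semialgebraic, hence finite. So the set $E$ of KKT points of $R$ restricted to our face is finite, and it contains all KKT policies in the face.

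The set $E$ is described by conditions of bounded degree in the $O(|U|)$ variables $\pi_o$, $\rho_s$ and $V_s$ with $o,o(s)\in U$, and one multiplier for each $o\in U$. Indeed, the other $\rho_s$ are eliminated as above, and the other $V_s$ are affine in the retained ones. The $O(|U|)$ inequalities become equations after adding squared slack variables. Thus $E$ is the projection of a real algebraic set of bounded defining degree in $O(|U|)$ variables. An algebraic subset of $\RR^n$ defined in degree at most $k$ has at most $k(2k-1)^{n-1}$ connected components~\cite{Mil}. Each component projects to one point of $E$.
\end{proof}

\section{Global methods for the optimization of decision rules}\label{sec:methods}

We first turn Theorem~\ref{thm:cover} into an algorithm. We then show that its hypotheses are needed, and compare it with the first moment relaxation.

\subsection{The algorithm}\label{sec:alg}
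Take $B$ from Theorem~\ref{thm:cover} and set $M=2^{12}B^4$. For a given $\lambda$, the following procedure either aborts or returns a list of faces. Let $\cL_1$ consist of one deterministic policy. For $t=\frac12,\frac14,\dots$ do the following.

\begin{enumerate}
\item[1.] For each $\sigma\in\cL_{2t}$ put $U_\sigma=\{o:\gap_o(\sigma)\le Mt\}$. Abort if $c_t(U_\sigma)>MB\lambda$ for some $\sigma$. If $t\le1/(2m)$, stop and return, for each $\sigma$, the face that is free on $U_\sigma$ and greedy for $\sigma$ elsewhere.

\item[2.] For each $\sigma\in\cL_{2t}$ and each $\hat y\in y(\sigma)+Mt\,\cN_{BM^3}$, abort if $c_t(W_t(\hat y))>B\lambda$. Otherwise form all \emph{candidate} policies $\sigma'$ of the following kind. Outside $U_\sigma$ they are greedy for $\sigma$. On the light elements of $U_\sigma$ they are greedy for $\hat y$. On the heavy elements of $U_\sigma$ their entries are multiples of $1/\lceil n_\cA MB\lambda w_o/t\rceil$, subject to
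\[
\sum_{o\in U_\sigma\text{ heavy}}w_o\|\sigma'_o-\sigma_o\|_1\le(M+1)t .
\]

\item[3.] Among the candidates that lie in $Z_{8Bt}$, choose greedily a maximal subset $\cL_t$ with pairwise distances greater than $Mt/4$. Abort if $|\cL_t|>2^{B\lambda}$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Correctness.} We show that, for every $r$ and as long as the procedure has not aborted, every KKT policy $\pi$ is within $Mt/2$ of $\cL_t$. This is clear for $t=1$.

Suppose that $\dist(\pi,\sigma)\le Mt$ with $\sigma\in\cL_{2t}$. Outside $U_\sigma$, the policy $\pi$ takes the greedy action for $\sigma$. In particular, if the procedure stops in Step 1, then $\pi$ lies in a returned face.

Otherwise let $U'$ be the set of light elements of $U_\sigma$. By Step 1, $w(U')\le MBt$. Apply Lemma~\ref{lem:nets}(a) to the squared seminorm $(MBt)^{-1}\sum_{o\in U'}w_o\|\cdot\|_o^2$. It gives a point $\hat y$ in Step 2 with
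\[
\sum_{o\in U'}w_o\|y(\pi)-\hat y\|_o^2\le MBt\cdot\frac{(Mt)^2}{BM^3}=t^3 .
\]
On $U'$ we therefore have $\|y(\pi)-\hat y\|_o\le t$ outside a set of weight at most $t$. By the test in Step 2, we have $\gap_o(\hat y)>t$ on $U'$ outside a set of weight at most $Bt$. Where both hold, $\pi$ takes the greedy action for $\hat y$.

The set $U_\sigma$ has at most $MB\lambda$ heavy elements, so rounding $\pi$ to the grid on them costs at most $t$. Hence some candidate is within $t+2(t+Bt)\le5Bt$ of $\pi$, and it lies in $Z_{8Bt}$. By maximality, $\pi$ is within $5Bt+Mt/4\le Mt/2$ of $\cL_t$.

\emph{Cost.} At a heavy observation, one step of the grid has weighted length at least $t/(2n_\cA MB\lambda)$. For fixed $\sigma$ and $\hat y$, the numerators in Step 2 are thus integer points of an $\ell_1$-ball of radius $O(\lambda)$ in dimension $O(\lambda)$. They can be listed in time $e^{O(\lambda)}$. The whole procedure takes $m^{O(1)}e^{O(\lambda)}$ operations. It returns at most $2^{B\lambda}$ faces. When $t\le1/(2m)$ all observations are heavy, so each face has at most $MB\lambda$ free observations.

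\emph{Success.} Suppose that the conclusions of Theorem~\ref{thm:cover} hold. We have $\cL_{2t}\subseteq Z_{16Bt}\subseteq Z_{Mt}$. In Step 1, $U_\sigma\subseteq W_{Mt}(y(\sigma))$ and $c_t\le Mc_{Mt}$, so (i) at scale $Mt$ excludes an abort. In Step 2, $\hat y\in Y_t$, so (i) at scale $t$ excludes an abort. For Step 3, (ii) at scale $8Bt/M$ covers $Z_{8Bt}$ by $2^{B\lambda}$ balls of radius $416B^4t\le Mt/8$. Each ball contains at most one element of $\cL_t$. All scales used are at least $1/(Mm)$.

\emph{The full algorithm.} Run the procedure with $\lambda=\lceil K_0\log m\rceil$, and increase $\lambda$ by one after each abort. If $\lambda\ge m$, return the whole policy polytope as a single face instead. Then maximize $R$ on each returned face by Proposition~\ref{prop:face}. The resulting algebraic values can be compared in time polynomial in their degrees~\cite{BPR}. The output is always correct.

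With probability at least $1-\varepsilon$, the last value of $\lambda$ is at most $\lceil K_0\log m+\log(1/\varepsilon)\rceil$. This gives (a) and (b). Since $r$ has a density, Proposition~\ref{prop:face} also gives (c). All constants that occurred are polynomial in $C,\phi,H$ for fixed $n_\cA,d$.
\end{proof}

\begin{remark}[Finite precision]\label{rem:bits}
Parts (a) and (b) remain true if the rewards are rounded separately, within $[-1,1]$, with errors at most $1/(Mm^2)$. For these parts the densities enter only through Lemma~\ref{lem:labels}. For $\lambda<m$, such errors at most double the intervals in~\eqref{eq:fit}, so it suffices to multiply $\Lambda$ by $2^{d+n_\cA}$ at the outset. The policies in the lists have small denominators, and evaluating them requires only linear algebra. Together with the bit bounds in~\cite{BPR}, this gives polynomial bit complexity on rational input.
\end{remark}

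\subsection{Necessity of the hypotheses}
The next result shows that no bound polynomial jointly in $m$ and one of $C,d,\phi$ is to be expected.

\begin{proposition}\label{prop:hard}
Let $n_\cA=2$, $\gamma=1/2$ and $\delta>0$. Bound any two of $C,d,\phi$ by a sufficiently large absolute constant, and the third by $m^\delta$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm with access to the digits of $r$ computes $\max R$ to within $1/m$ with probability at least $3/4$ on all such instances. Without noise, maximizing $R$ is NP-hard already for $C=d=2$.
\end{proposition}

\begin{proof}
For a $3$-regular graph on $n$ vertices, let $\chi$ be the largest fraction of edges in a cut. There is a rational $\varepsilon_0\in(0,1)$ such that estimating $\chi$ within $\varepsilon_0$ is NP-hard~\cite{BK}. In Example~\ref{ex:main} take $m=n^{2+\lceil4/\delta\rceil}$ observations, with $m/n$ copies of each vertex. Put $h=0$. Let $J_{oo'}=-1$ for copies of adjacent vertices, and $J_{oo'}=0$ otherwise.

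For both choices of $P$ below, \eqref{eq:ex} is multilinear in the averages of $z$ over the copies of each vertex, so its maximum is attained at a cut. Add independent noise, uniform on $[-\xi,\xi]$, to the rewards. Then $\phi=1/(2\xi)$, and every $R(\pi)$ changes by at most $\xi$.

\emph{Large $C$.} Let $P_{oo'}=n/(3m)$ on adjacent pairs and $0$ elsewhere. Then $C=2n/3$, $d=2$, and the unperturbed optimum is $(2\chi-1)/4$. Take $\xi=\varepsilon_0/4$.

\emph{Large $\phi$.} Let $P_{oo'}=1/m$. Then $C=d=2$, and the unperturbed optimum is $3(2\chi-1)/(4n)$. This already proves the last assertion. Take $\xi=\varepsilon_0/(4n)$.

\emph{Large $d$.} In the previous instance replace each state by $n^3$ copies with the same observation, which are entered uniformly, and take $\xi=1/2$. Then $C=2$, $\phi=1$ and $d=2n^3$. The noise enters $R$ only through a convex combination of $4m$ averages of $n^3$ independent variables. By Hoeffding's inequality, all these averages have absolute value at most $\varepsilon_0/(4n)$ with probability $1-o(1)$.

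In each case the large parameter is at most $m^\delta$ for large $n$, and the supposed algorithm estimates $\chi$ within $\varepsilon_0$ with probability at least $2/3$. The digits of the noise can be sampled as they are requested.
\end{proof}

\subsection{Random instances and the first moment relaxation}
In the \emph{random model} of~\cite{DGMMR}, the vectors $\mu$ and $\alpha(\cdot|s,a)$ are uniform on $\Delta_\cS$, the rewards are standard Gaussian, and all are independent. Here $C$ and $\phi$ grow slowly with the size.

\begin{cor}\label{cor:random}
For fixed $n_\cA$, $d$ and $\gamma$, the random model is solved exactly in $\exp((\log n_\cS)^{O(1)})$ operations with probability $1-o(1)$.
\end{cor}

\begin{proof}
Let $n=n_\cS$ and let $\nu$ be uniform. An entry of $\mu$ or $\alpha$ exceeds $x$ with probability $(1-x)^{n-1}$. So with probability $1-o(1)$ all these entries, and hence all $\rho_s^\pi$, are at most $3\log n/n$.

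Next, $\rho^\pi_{s'}\ge\gamma(1-\gamma)\sum_s\mu_s\min_a\alpha(s'|s,a)$. For fixed $s'$, the events $\min_a\alpha(s'|s,a)\ge1/(2nn_\cA)$ are independent in $s$ and have probability at least $1/2$. Given $\mu$ with $\sum\mu_s^2\le3\log n/n$, Hoeffding's inequality and a union bound over $s'$ yield $\rho^\pi_{s'}\ge\gamma(1-\gamma)/(8nn_\cA)$ for all $s'$ and $\pi$, with probability $1-o(1)$. Thus $C=O(\log n)$.

Finally, all $|r_{sa}|\le2\sqrt{\log n}$ with probability $1-o(1)$. Conditioning on this event and rescaling gives Assumption~\ref{ass:rew} with $\phi=O(\sqrt{\log n})$. Apply Theorem~\ref{thm:main} with $\varepsilon=1/n$.
\end{proof}

The first moment relaxation~\cite{Las} of~\eqref{eq:pop} maximizes $\mathcal E(\langle r,\eta\rangle)$ over linear functionals $\mathcal E$ on polynomials of degree at most two such that, for all affine $f$,
\[
\mathcal E(1)=1,\qquad\mathcal E(f^2)\ge0,\qquad\mathcal E(f\ell_s)=0,\qquad\mathcal E(p^o_{sa})=0,\qquad\mathcal E(\eta_{sa})\ge0 .
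\]
It is \emph{exact} if its value is $\max R$. The conjecture in \cite[Section 5.2]{DGMMR} is that this happens with high probability for generic data.

The point $\mathcal E(\eta)$ always lies in $\mathcal P=\{\eta\ge0:\ell_s(\eta)=0\text{ for all }s\}$. This is the state-action polytope of the fully observable process. For $\mu>0$ its vertices correspond bijectively to the maps $\cS\to\cA$~\cite{Der}. Cohen and Parmentier~\cite{CP} relate a linear relaxation of the finite-horizon problem to the fully observable process. We show that here the semidefinite constraint adds nothing to it.

\begin{theorem}[The first relaxation ignores the observations]\label{thm:sdp}
For every partition $(S_o)_o$ and generic $\alpha$, every point of $\mathcal P$ equals $\mathcal E(\eta)$ for some feasible $\mathcal E$. In the random model, the first moment relaxation is exact with probability precisely $n_\cA^{\,n_\cO-n_\cS}$.
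\end{theorem}

\begin{proof}
Let $L_0=\{\zeta\in\RR^{\cS\times\cA}:\rho(\zeta)=\gamma\alpha\zeta\}$, where $\rho(\zeta)$ is the vector of row sums. We claim that no nontrivial linear combination $Q$ of the $p^o_{sa}$ is nonnegative on $L_0$. Denote the rows of $\zeta$ by $\zeta_s$. Such a combination has the form $Q(\zeta)=\sum_s\rho_s(\zeta)\psi_s(\zeta)$ with
\[
\psi_s(\zeta)=-\langle v_s,\zeta_{s_o}\rangle\quad(s\in S_o\setminus\{s_o\}),\qquad\psi_{s_o}(\zeta)=\sum_{s\in S_o\setminus\{s_o\}}\langle v_s,\zeta_s\rangle,
\]
where each coefficient vector $v_s\in\RR^\cA$ vanishes at $a_o$.

Let $E_0=\{\zeta:\rho(\zeta)=0\}$, and let $F_0\subseteq\RR^\cS$ consist of the vectors with sum zero. The restriction of a generic $\alpha$ to $E_0$ is a generic linear map $E_0\to F_0$. It is therefore surjective, and its kernel $N\subseteq L_0$ is a generic subspace of $E_0$ of dimension $n_\cS(n_\cA-2)+1\ge n_\cA-1$. Consequently each of the maps $\zeta\mapsto\zeta_{s_o}$ and $\zeta\mapsto\sum_{s\in S_o}\zeta_s$ sends $N$ onto the vectors of sum zero in $\RR^\cA$. Moreover $\rho(L_0)\supseteq F_0$: if $\rho(\zeta)\in F_0$, then $\rho(\zeta)-\gamma\alpha\zeta\in F_0$, so $\zeta$ can be moved into $L_0$ by adding an element of $E_0$.

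Suppose that $Q\ge0$ on $L_0$. Since $Q$ vanishes on $N$, the space $N$ lies in the radical of $Q|_{L_0}$. Thus $\sum_s\rho_s(\zeta')\psi_s(\zeta)=0$ for $\zeta\in N$ and $\zeta'\in L_0$, which means that $\psi_s(\zeta)$ does not depend on $s$. Fix a fiber with $d_o\ge2$. Comparing two states in $S_o\setminus\{s_o\}$ shows that their vectors $v_s$ differ by a constant vector. As they vanish at $a_o$, they all equal one vector $v$. Comparing with $s_o$ then gives $\langle v,\sum_{s\in S_o}\zeta_s\rangle=0$ on $N$. Hence $v=0$, and the claim follows.

By the claim, the convex cone generated by the vectors $(p^o_{sa}(\zeta))_{o,s,a}$ with $\zeta\in L_0$ lies in no closed half-space. It is therefore the whole space. Given $\bar\eta\in\mathcal P$, we can thus choose $\zeta^1,\dots,\zeta^k\in L_0$ with
\[
p^o_{sa}(\bar\eta)+\frac1k\sum_{i=1}^kp^o_{sa}(\zeta^i)=0\qquad\text{for all }o,s,a .
\]
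Averaging over the $2k$ points $\bar\eta\pm\zeta^i$ defines a feasible $\mathcal E$ with $\mathcal E(\eta)=\bar\eta$.

In the random model, $\langle r,\eta\rangle$ almost surely has a unique maximizer on $\mathcal P$, given by a map $\cS\to\cA$. The relaxation is exact if and only if this map is constant on every fiber. The distribution of the data is invariant under permuting the actions at each state separately. The optimal map is therefore uniformly distributed among the $n_\cA^{n_\cS}$ maps, of which $n_\cA^{n_\cO}$ are constant on fibers.
\end{proof}

\begin{remark}
As soon as two states share an observation, the probability of exactness is at most $1/2$. This conflicts with the numerical observation reported in~\cite{DGMMR}. We have not examined that implementation. Theorem~\ref{thm:sdp} concerns the standard first relaxation of the program as stated there.
\end{remark}

\section{Conclusion and Outlook}

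With bounded concentrability and a bounded number of states per observation, the hardness of optimizing memoryless policies does not survive reward noise of any fixed size. Polynomially many boundary components of logarithmic dimension then contain all local maxima. These components can be found efficiently, and the quadratic state-action equations yield the exact optimum on each of them. The first moment relaxation, on the other hand, generically sees only the fully observable process.

Our exponent is very large, and we make no claim about practical running times. Its true dependence on $C$, $d$ and $\phi$ remains open. For the random model of~\cite{DGMMR} we obtained only a quasipolynomial bound, because its densities and rewards are not uniformly bounded. It would be interesting to know whether a moment relaxation of some fixed higher order is exact in that model with probability close to one.

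\end{document}
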